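# Certifying Hidden Regulators When the Network Is Unknown: A Leave-One-Out Criterion for Generic Network Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Component Analysis (NCA) recovers hidden regulatory signals from a factorization $E=AP$ in which the zero pattern of $A$ is supplied in advance. Its guarantees assume that this pattern is correct. We remove that assumption for the linear model with generic weights and activities. The first three results concern noiseless data. I) Given at least three samples, take any exact factorization of any set of genes, with any pattern and any number of regulators. Suppose one of its activity profiles remains determined to first order when any gene is deleted, any sample is deleted, or any two samples are pooled. Then that profile is a true activity, up to scale. The test consists of polynomially many rank computations, and nothing is assumed about the true topology. II) If there are at least two regulators and more samples than regulators, the activities that can be certified are exactly those identifiable without knowledge of the network. They are characterized by a matching condition. III) If a network remains NCA compliant after the deletion of any gene, its links, weights, activities and number of regulators are determined by one more sample than local identifiability requires with a known topology. The extra sample is sometimes necessary. IV) For random parameters with bounded conditional densities, the error of a certified activity is, with high probability, at most linear in the noise. The constant is exponential in a polynomial of the size of the fitted model.

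**Index Terms**

System identification, Regulatory networks, Sparse matrix factorization, Model validation.

## I. INTRODUCTION

Expression assays measure the outputs of a transcriptional network, while the activities of its regulators remain hidden. Network Component Analysis [1], [2] reconstructs these activities from a linear model and a list of the genes that each regulator may control. Unlike principal or independent component analysis, it does not require the activities to be orthogonal or independent.

The method therefore rests on the list of links, which contains errors in practice. Boscolo, Sabatti, Liao and Roychowdhury [1] examine such errors by simulation and conclude that their effect cannot be fully predicted. They also analyze several small sub-networks of *Escherichia coli*, and regard the agreement between the resulting profiles as preliminary evidence of correctness. Both experiments raise the same question. When does a good fit show that a reconstructed regulator is real, if the network behind the fit may be wrong?

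Earlier work falls into two groups. In the first, the pattern is trusted. Identifiability is then a matching property when samples are plentiful [3], and smaller sample sizes are studied in [4], [5]. In the second, the pattern is revised or learned. Methods that revise a prior network include [6]–[8]. Uniqueness theorems for unknown patterns come from dictionary learning [9]–[11]. They require many genes on common supports or hyperplanes, and they bound the size of the competing model. They do cover non-generic activities, which we do not. Garfinkle and Hillar [10] leave necessary conditions open, and note that no efficient general procedure for verifying a solution is known.

In this paper we give a test for each individual regulator of a fitted model. The true network may be much larger than the fitted one and may itself be unidentifiable. The fitted pattern may be chosen after seeing the data. For generic parameters and noiseless data, the test never accepts a false activity.

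The closest precedents are in rigidity theory. Generic distance measurements on a globally rigid graph determine the graph itself in dimension at least two [12], [13]. A consistent trilateration certifies its own correctness [14], and redundant local rigidity can imply global rigidity [15]. From this literature we borrow the comparison of tangent spaces at generic data, due to Connelly [16]. Holding out rows and columns is also familiar from rank selection [17]. The new step is to show that holding out single genes and samples forces a fitted profile to equal one of the true ones.

Section II defines the model. Section III presents the test and shows that it is optimal when samples outnumber regulators. Section IV treats the sample size and the effect of noise. Section V gives examples. All proofs are in the Appendix.

## II. THE MODEL

Consider $N$ genes, $L$ regulators and $M$ samples. A *pattern* is a set $\mathcal R$ of gene–regulator pairs. We write $T_j$ for the targets of regulator $j$, $S_i$ for the regulators of gene $i$, and $T(J)=\bigcup_{j\in J}T_j$. The noiseless data are

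$$E=AP, \tag{1}$$

where $A$ (size $N\times L$) vanishes outside $\mathcal R$. The rows $p_1,\dots,p_L$ of $P$ (size $L\times M$) are the *activities*.

Let $\theta=(\theta_a)$ list the $|\mathcal R|+LM$ free entries of $A$ and $P$. The model is *generic* if these are algebraically independent over $\mathbb Q$. This holds almost surely under any joint density, so strong correlations between activities are allowed.

We write $\langle\cdot\rangle$ for linear span, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_0$ for the number of nonzero entries.

**Definition 1 (Candidate):** A *candidate* consists of a nonempty set $I$ of genes, a number $L'$ of regulators, a pattern $\mathcal R'$ between them, and matrices $B$ (size $|I|\times L'$) and $Q$ (size $L'\times M$), with $B$ vanishing outside $\mathcal R'$. It is *exact* if $BQ=E_I$, the submatrix of $E$ with rows in $I$.

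No relation between $\mathcal R'$ and $\mathcal R$ is assumed. The true decomposition $(A,P)$ is one exact candidate.

A *perturbation* of a candidate is a pair $(\delta B,\delta Q)$ with $\delta B$ vanishing outside $\mathcal R'$. Its *response* is

$$\Delta=\delta B\,Q+B\,\delta Q. \tag{2}$$

The responses form a linear space $\mathcal T(B,Q)$. The *scalings* $(B\Lambda,-\Lambda Q)$, with $\Lambda$ diagonal, have zero response.

## III. REGULATOR IDENTIFIABILITY CRITERIA

Let $u_1,\dots,u_M$ be the standard unit row vectors, and let $\mathcal U$ consist of these vectors and the differences $u_m-u_n$ for $m<n$. Working modulo $u_m$ amounts to deleting sample $m$. Working modulo $u_m-u_n$ amounts to replacing two samples by their sum.

**Definition 2 (Certified Activity):** Let $q$ be a nonzero row of $Q$, and let $\delta q$ denote the same row of $\delta Q$. We call $q$ *certified* if every perturbation passes both of the following tests.

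- i) *Gene test.* If $\Delta$ has at most one nonzero row, then $\delta q\in\langle q\rangle$.
- ii) *Sample test.* If $\Delta=vu$ for a column vector $v$ and some $u\in\mathcal U$, then $\delta q\in\langle q,u\rangle$.

The definition involves only the candidate. It is checked by $|I|+M(M+1)/2$ rank comparisons on the linear system (2). The other rows of $Q$ need not be determined at all.

**Theorem 1 (Certification):** Let $(A,P)$ be a generic model on an arbitrary pattern, with $M\ge3$. For a nonzero row vector $q$, the following are equivalent.

- i) $q$ is a certified row of some exact candidate.
- ii) $q$ is proportional to a true activity $p_k$ that is certified in the true decomposition.

Moreover, suppose row $i$ of $E$ lies in the span of fewer than $M$ pairwise non-proportional rows satisfying (i). Then its expansion in those rows gives exactly the true links of gene $i$, and the true weights up to the scaling of the activities.

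The proof is given in Appendix B. Condition (ii) is a rank condition, so whether regulator $k$ is certified depends only on $\mathcal R$, $k$ and $M$.

An incorrect topology can therefore prevent an exact fit, or produce profiles that fail the test. It cannot produce a false certified profile. This remains true however many patterns and sub-networks are tried on the same data.

When samples outnumber regulators, the test also misses nothing.

**Theorem 2 (Identifiability Without the Network):** Let $(A,P)$ be a generic model on an arbitrary pattern, with $M>L\ge2$. For each regulator $k$, the following are equivalent.

- i) $p_k$ is certified in the true decomposition.
- ii) For every regulator $j\ne k$ and every gene $i$, all maximum matchings of the bipartite graph obtained by deleting the genes $T_j\cup\{i\}$ cover $k$.
- iii) Every generic model that produces the same $E$, on any pattern and with any number of regulators, has an activity proportional to $p_k$.

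The proof is given in Appendix C. In graph terms, regulator $k$ must remain indispensable after the targets of any other regulator, and one further gene, have been removed. If this fails, no method that is correct on all generic models can report $p_k$ from the data alone.

## IV. NETWORK ESTIMATION FRAMEWORK

### A. The Cost of an Unknown Topology

We now consider the recovery of a whole network, allowing $M<L$.

**Definition 3 (Compliance):** A pattern with $L\ge2$ is *compliant* if

$$|T(J)\setminus T_k|\ge|J| \tag{3}$$

for every regulator $k$ and every nonempty set $J$ of other regulators. It is *strictly compliant* if all these inequalities are strict. Equivalently, it remains compliant after the deletion of any gene.

By Hall's theorem, compliance is the generic form of the NCA rank condition [2], [3]. For a compliant pattern, let $M^*$ be the least $M$ for which the scalings are the only perturbations of a generic $(A,P)$ with zero response. Then $M^*\le L$, as shown in Appendix D.

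If $M<M^*$, the constant rank theorem gives a continuum of inequivalent solutions on the true pattern. Thus $M^*$ samples are necessary even when the topology is known.

For an exact candidate on all $N$ genes, define

$$\operatorname{cost}(B,Q)=\|B\|_0+\left(M-\tfrac32\right)L'. \tag{4}$$

**Theorem 3 (One Additional Sample):** Let $(A,P)$ be a generic model on a compliant pattern.

- i) If the pattern is strictly compliant and $M\ge M^*+1$, then $(A,P)$ is the unique minimizer of (4), up to scaling and permutation of the regulators.
- ii) If the pattern is strictly compliant and $M\ge\max\{3,2M^*-1\}$, then every activity is certified in the true decomposition.
- iii) Suppose the pattern is not strictly compliant and every regulator has at least two targets. Then for every $M\ge2$ there is an exact decomposition with $L$ regulators, at most $|\mathcal R|$ links, and an activity proportional to no true one.

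The proof is given in Appendix D. The minimization in (i) ranges over all patterns and all numbers of regulators. For a strictly compliant network, knowing the topology therefore saves at most one sample. By (ii), fewer than twice the necessary number of samples suffice to certify all the activities.

### B. Noisy Measurements

Rescale a candidate so that the row $q$ has unit norm. Its *sensitivity* $\kappa(q)$ is the least $\kappa$ for which every perturbation satisfies

$$\operatorname{dist}(\delta q,\langle q\rangle)\le\kappa\,\|\Delta_{I\setminus\{i\}}\|\qquad(i\in I), \tag{5}$$

$$\operatorname{dist}(\delta q,\langle q,u\rangle)\le\kappa\,\min_v\|\Delta-vu\|\qquad(u\in\mathcal U). \tag{6}$$

Each inequality compares two seminorms on a finite-dimensional space. Hence $q$ is certified exactly when $\kappa(q)<\infty$.

**Theorem 4 (Certification Under Noise):** There is an absolute constant $c$ with the following property. Let $M\ge3$, and let $\theta$ be random on an arbitrary pattern. Assume that each entry has conditional density at most $\rho$ given the others. Fix an integer $n\ge1$, a noise level $\sigma>0$ and $\beta\in(0,1)$. Put $K=\max\{1,\|\theta\|_1\}$.

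With probability at least $1-\beta$, the following holds simultaneously for all observations $\hat E$ with $\|\hat E-AP\|\le\sigma$ and all candidates with $|I|,L'\le n$ and $\|BQ-\hat E_I\|\le\sigma$. Every certified row $q$ satisfies

$$\min_k\sin\angle(q,p_k)\le\sigma\,\kappa(q)\,K\left(1+\frac{\rho}{\beta}\right)L^3N^{n+1}\,2^{(nM)^c}. \tag{7}$$

The proof is given in Appendix E. Both the noise and the candidate may be chosen adversarially after $\theta$ is drawn. For fixed $n$ and $M$, the explicit factor in (7) is polynomial in the size of the true network.

## V. EXAMPLES

### A. Both Tests Are Needed

Take one gene with two true regulators, and explain it by a single regulator whose activity is the gene's own profile. This false activity passes the sample test and fails the gene test.

Next, consider a candidate with rows $q,r,r'$ and six genes. Three genes are attached to $q$ and $r$, and three to $q$ and $r'$. Suppose that $M=3$ and that the two triples are really controlled by the disjoint pairs $\{1,2\}$ and $\{3,4\}$. The planes $\langle p_1,p_2\rangle$ and $\langle p_3,p_4\rangle$ meet in a line, so the candidate fits exactly with $q$ on that line. Any two genes of a triple span its plane, so $q$ passes the gene test. Yet $q$ is not a true activity, and only the sample test rejects it.

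Suppose instead that the true pairs are $\{1,2\}$ and $\{1,3\}$, and that $M\ge4$. The two planes then meet exactly in $\langle p_1\rangle$, even modulo any $u\in\mathcal U$. The same candidate pattern certifies $p_1$, whatever the rest of the network may be.

### B. The Additional Sample Is Needed

Let $L>d\ge2$. Give each regulator two genes of its own, and add one gene controlled by the first $d$ regulators. This pattern is strictly compliant and has $M^*=d$.

With $d$ samples and a known pattern, the decomposition is unique up to scaling. However, any $d$ activities span $\mathbb R^d$. The last gene can therefore be attached to any other $d$ regulators at the same cost. Thus $M^*+1$ cannot be replaced by $M^*$ in Theorem 3(i).

### C. Pairwise Conditions Do Not Suffice

We use (3) because the simpler conditions in Theorem 2 of [1] do not imply identifiability. The target sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{4,5\}$ satisfy those conditions: $N\ge L$, each column has $L-1$ zeros, and no target set contains another. Nevertheless, a nonzero combination of the second and third columns vanishes on gene 3. It can be added to the first column without changing the pattern.

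## VI. DISCUSSION

Theorem 1 supplies a validation step for the sub-network strategy of [1]. Sub-networks may be selected by any heuristic, from an unreliable database, with as many attempts as desired. In the generic noiseless model, all certified profiles are true activities and can be combined across sub-networks. Prior knowledge is still useful for guiding the search and for attaching protein names to the profiles.

The results have four limitations. First, verification is efficient, but we give no efficient method for finding a candidate or minimizing (4). Second, genericity excludes exactly tied weights and exact algebraic constraints on the entries of $P$. Third, Theorem 4 is a low-noise guarantee, and its constant is too large to explain the simulations of [1] at 20% noise. Finally, the test is proved optimal for each individual regulator only when $M>L$. For smaller $M$, our optimality statement is the factor of two for whole networks in Theorem 3(ii).

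## APPENDIX

### A. Two Lemmas

For generic $\theta$, each partial derivative $\partial/\partial\theta_a$ is a derivation of the field $\mathbb Q(\theta)$. In characteristic zero, derivations extend to any larger field [18, Ch. VIII]. We may therefore extend it to a derivation $D_a$ of $\mathbb R$, and apply $D_a$ to real matrices entry by entry.

Write $H_a=\partial E_I/\partial\theta_a$.

**Lemma 1:** If $\theta$ is generic and $(B,Q)$ is exact, then $H_a\in\mathcal T(B,Q)$ for every $a$.

*Proof:* Applying $D_a$ to $E_I=BQ$ gives $H_a=(D_aB)Q+B(D_aQ)$. Since $D_a0=0$, the matrix $D_aB$ vanishes outside $\mathcal R'$. ∎

The next lemma is the main step. It does not require genericity.

**Lemma 2:** Let $M\ge3$, let all $p_k$ be nonzero, and put $K=\max\{1,\|\theta\|_1\}$. Suppose that a candidate satisfies

$$\|BQ-E_I\|\le\eta,\qquad \operatorname{dist}(H_a,\mathcal T(B,Q))\le\eta\quad\text{for all }a.$$

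Then every certified row $q$ satisfies

$$\min_k\sin\angle(q,p_k)\le20L^2MK\,\kappa(q)\,\eta.$$

*Proof:* Normalize $\|q\|=1$ and put $\varepsilon=\kappa(q)\eta$. Let $\Pi$ be the orthogonal projection onto $q^\perp$. By (5), every perturbation satisfies $\|\Pi\,\delta q\|\le\kappa(q)\|\Delta\|$.

For each $a$, choose a perturbation of the candidate whose response is within $\eta$ of $H_a$. Extend this choice linearly. Each true perturbation $(\delta A,\delta P)$ is then assigned a perturbation of the candidate with

$$\|\Delta-(\delta A\,P+A\,\delta P)_I\|\le\eta\,(\|\delta A\|_1+\|\delta P\|_1). \tag{8}$$

Define $\lambda(\delta A,\delta P)=\Pi\,\delta q$ for the assigned perturbation. Let $\lambda_k(w)$ be its value when $\delta A=0$, row $k$ of $\delta P$ is $w$, and the other rows vanish.

*Step 1: weights.* Changing one weight changes only one row of $E$. By (5), (8) and linearity,

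$$\|\lambda(\delta A,0)\|\le\varepsilon\|\delta A\|_1. \tag{9}$$

The scaling of regulator $k$ with $\delta p_k=p_k$ has zero true response. Its image under $\lambda$ therefore has norm at most $\varepsilon K$. Subtracting the contribution of the weights by (9), we obtain

$$\|\lambda_k(p_k)\|\le2\varepsilon K. \tag{10}$$

*Step 2: mixing the samples.* For a unit row vector $w$, let $G=q^Tw$. The true perturbation $(0,PG)$ has response $EG$. Its rows are $(p_k\cdot q)w$, so $\|PG\|_1\le K\sqrt M$.

The perturbation $(0,QG)$ of the candidate has response $BQG$ and has $\delta q=w$. Subtract it from the perturbation assigned to $(0,PG)$. The difference has a response of norm at most $\eta K\sqrt M+\eta$. Hence

$$\Big\|\sum_k(p_k\cdot q)\lambda_k(w)-\Pi w\Big\|\le2\varepsilon K\sqrt M. \tag{11}$$

*Step 3: the sample test.* We use exterior products with their Euclidean norms. Put $F_k(w)=\lambda_k(w)\wedge w\wedge q$. Changing $p_k$ by $u\in\mathcal U$ gives a true response of the form $vu$. So (6) and (8) yield

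$$\|F_k(u_m)\|\le\varepsilon,\qquad\|F_k(u_m-u_n)\|\le2\sqrt2\,\varepsilon.$$

Consider the symmetric bilinear map

$$\Phi_k(w,z)=\lambda_k(w)\wedge z\wedge q+\lambda_k(z)\wedge w\wedge q.$$

We have $\Phi_k(u_m,u_m)=2F_k(u_m)$. For $m\ne n$,

$$\Phi_k(u_m,u_n)=F_k(u_m)+F_k(u_n)-F_k(u_m-u_n).$$

All these values have norm at most $5\varepsilon$, so $\|\Phi_k(w,z)\|\le5\varepsilon M\|w\|\|z\|$. Take first $z=w$, and then $z=p_k$ together with (10). For every unit $w$ this gives

$$\|\lambda_k(w)\wedge\Pi w\|\le\tfrac52\varepsilon M,\qquad\|\lambda_k(w)\wedge\Pi p_k\|\le6\varepsilon MK. \tag{12}$$

*Step 4: conclusion.* Let $s=\min_k\sin\angle(q,p_k)$, and assume $s>0$. Then $\|\Pi p_k\|\ge s\|p_k\|$ for all $k$.

Since $M\ge3$, the space $q^\perp$ contains a plane. Take $L+1$ equally spaced lines in this plane. Each line $\langle\Pi p_k\rangle$ makes an angle less than $\pi/(2L+2)$ with at most one of them. There is therefore a unit $w\perp q$ with $\sin\angle(w,\Pi p_k)\ge1/(2L)$ for every $k$.

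For unit vectors $w,z$ and any vector $x$, the triangle inequality for the sine of the angle between lines gives

$$\|x\|\sin\angle(w,z)\le\|x\wedge w\|+\|x\wedge z\|.$$

Apply this with $x=\lambda_k(w)$ and $z=\Pi p_k/\|\Pi p_k\|$. By (12),

$$\|p_k\|\,\|\lambda_k(w)\|\le2L\left(\tfrac52\varepsilon MK+\frac{6\varepsilon MK}{s}\right)\le\frac{17LMK\varepsilon}{s}.$$

Now (11) gives

$$1\le\frac{17L^2MK\varepsilon}{s}+2\varepsilon K\sqrt M\le\frac{20L^2MK\varepsilon}{s}.\qquad∎$$

### B. Proof of Theorem 1

Statement (ii) implies (i), since the rescaled true decomposition is an exact candidate.

Assume (i). By Lemma 1, Lemma 2 applies with $\eta=0$. Hence $q$ is proportional to some $p_k$. To show that $p_k$ is certified, retain the notation of Lemma 2, with $\varepsilon=0$.

For $l\ne k$, genericity gives $\Pi p_l\ne0$. By (12), $\lambda_l(w)$ vanishes whenever $\Pi w$ and $\Pi p_l$ are linearly independent. Such $w$ are dense, so $\lambda_l=0$. Equations (9) and (11) now give

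$$\lambda(\delta A,\delta P)=\frac{\Pi\,\delta p_k}{p_k\cdot q}.$$

If a true response has at most one nonzero row, or has the form $vu$, then so does its restriction to $I$. By (8), this restriction is the response of the assigned perturbation. The two tests for $q$ therefore imply the two tests for $p_k$.

For the last assertion, suppose that $\sum_{l\in S_i}a_{il}p_l$ lies in $\langle p_j:j\in J\rangle$, where $|J|<M$. The weights are algebraically independent over $\mathbb Q(P)$. Hence each $p_l$ with $l\in S_i$ lies in this span. Any set of at most $M$ rows of $P$ is independent. It follows that $S_i\subseteq J$ and that the expansion is unique. ∎

### C. Proof of Theorem 2

The rank of a submatrix of a generic $A$ is the size of a maximum matching in its graph. Thus (ii) says that removing column $k$ lowers the rank of each indicated submatrix. Equivalently, for all $j\ne k$ and all $i$,

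$$\operatorname{supp}(Ay)\subseteq T_j\cup\{i\}\quad\Longrightarrow\quad y_k=0. \tag{13}$$

*(i) implies (iii).* Apply Theorem 1 with the other model as the truth and $(A,P)$ as the candidate.

*(ii) implies (i).* Consider a perturbation satisfying the hypothesis of either test.

- For the gene test, let $i$ be the exceptional gene and let $C$ be the $M\times M$ identity.
- For the sample test with direction $u$, let $i$ be any gene. Let $C$ be a rational $M\times(M-1)$ matrix of full rank with $uC=0$.

Denote the deletion of row $i$ by a subscript minus. In both cases

$$\delta A_-\,PC+A_-\,\delta P\,C=0,$$

and $PC$ has full row rank because $M>L$.

Write $\delta P\,C=YPC+Z$, with the rows of $Z$ orthogonal to those of $PC$. Then $A_-Z=0$ and $A_-Y=-\delta A_-$. By (13), row $k$ of $Z$ vanishes, and $Y_{kj}=0$ for $j\ne k$. Hence $\delta p_kC=Y_{kk}p_kC$, which is the required conclusion in both tests.

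*(iii) implies (ii).* The construction follows the enlargement of presentations of transversal matroids [19]. Suppose that (13) fails for some $j\ne k$, $i$ and $y$. Column $j$ vanishes outside $T_j$. We may therefore take $y_j=0$, and take the entries of $y$ in the field $\mathbb F$ generated by the weights outside column $j$. The entries of $Ay$ then lie in $\mathbb F$ too.

Choose a real $t$ transcendental over $\mathbb Q(\theta)$. Form $B$ by adding $tAy$ to column $j$ of $A$, and put $Q=P-t\,y\,p_j$. Since $y_j=0$, we have $BQ=AP$.

The entries of $B$ on $\mathcal R$, the entries of $Q$, and $t$ together determine $(\theta,t)$ rationally. They are therefore algebraically independent. The only possible new link is $(i,j)$. If it is present, its weight is $t$ times a nonzero element of $\mathbb F$, and can replace $t$ in this list. Thus $(B,Q)$ is a generic model.

The rows of $P$ are independent and $y_k\ne0$. Hence no row of $Q$ is proportional to $p_k$, and (iii) fails. ∎

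### D. Proof of Theorem 3

We first prove a support bound of the kind used in generic matrix sparsification [20].

**Lemma 3:** Let $A$ be generic, let $y$ be a real vector with support $J$, and let $k\in J$. Put $J'=J\setminus\{k\}$. Then

$$\|Ay\|_0\ge|T_k|+|T(J')\setminus T_k|-|J'|.$$

*Proof:* Let $Z$ be the set of genes in $T(J)$ on which $Ay$ vanishes. Suppose that $\omega^TA_{Z,J}=0$. For $i\in Z$, choose $j\in S_i\cap J$. Apply the derivation extending $\partial/\partial a_{ij}$ to $A_{Z,J}\,y_J=0$, and multiply on the left by $\omega^T$. This gives $\omega_iy_j=0$. Hence $\omega=0$.

The matrix $A_{Z,J}$ thus has independent rows and a nonzero kernel. So $|Z|\le|J|-1$, and $\|Ay\|_0\ge|T(J)|-|J'|$. ∎

Let $W$ be the column space of $A$. For a compliant pattern, Lemma 3 shows that $A$ has full column rank. By Hall's theorem, the rows outside $T_k$ have rank $L-1$. The only vectors of $W$ supported in $T_k$ are therefore the multiples of column $k$. Consequently,

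$$\delta A\text{ has pattern }\mathcal R\text{ and all columns in }W\quad\Longrightarrow\quad\delta A=A\Lambda \tag{14}$$

with $\Lambda$ diagonal. Taking $P$ square and invertible shows that $M^*\le L$. For any $M\ge M^*$, a perturbation with zero response is a scaling: the first $M^*$ samples give $\delta A=A\Lambda$, and full column rank gives $\delta P=-\Lambda P$.

*Proof of (i).* Let $(B,Q)$ be exact on all genes, with cost at most that of $(A,P)$. Take $\mathcal R'$ to be the support of $B$. Deleting a zero column strictly lowers the cost, so it suffices to treat $B$ with no zero columns.

Let $W'$ be the column space of $B$, and put

$$V=W+W',\qquad \ell=\dim W',\qquad s=\dim V-L,\qquad r=\dim V-\ell.$$

For a subspace $X\subseteq\mathbb R^N$, write $X^M$ for the matrices whose $M$ columns lie in $X$. Put $\mathcal T=\mathcal T(A,P)$ and $\mathcal T'=\mathcal T(B,Q)$.

If the first $M^*$ columns of a true response lie in $W$, then $\delta A=A\Lambda$ by the definition of $M^*$. The whole response then lies in $W^M$. Hence $\mathcal T/W^M$ has dimension $|\mathcal R|-L$, and $(\mathcal T\cap V^M)/W^M$ embeds in $(V/W)^{M^*}$. Therefore

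$$\dim\mathcal T=|\mathcal R|-L+LM,\qquad\dim(\mathcal T\cap V^M)\le LM+sM^*.$$

The perturbations with $\delta B=B\Lambda$ have responses in $(W')^M$, so

$$\dim\mathcal T'\le|\mathcal R'|-L'+\ell M.$$

By Lemma 1, $\mathcal T'$ contains $\mathcal T$. It also contains $(W')^M$, and hence contains $\mathcal T+V^M$. Thus

$$\dim\mathcal T'\ge|\mathcal R|-L+LM+s(M-M^*).$$

Comparing the two bounds, and using $L-\ell=r-s$, we obtain

$$|\mathcal R'|-L'\ge|\mathcal R|-L+rM-sM^*.$$

Substitution in (4) gives

$$\operatorname{cost}(B,Q)-\operatorname{cost}(A,P)\ge\frac r2+s\left(M-M^*-\frac12\right)+(L'-\ell)\left(M-\frac12\right).$$

All three coefficients are positive. Hence $r=s=0$ and $L'=\ell=L$. It follows that $B=AX$ with $X$ invertible, and that $\|B\|_0\le|\mathcal R|$.

Permute the columns so that the diagonal entries of $X$ are nonzero. By Lemma 3 and strict compliance, column $k$ of $B$ has at least $|T_k|$ nonzero entries. It has more unless column $k$ of $X$ is supported on $\{k\}$. Thus $X$ is diagonal, and $Q=X^{-1}P$.

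*Proof of (ii).* For the sample test, take $C$ as in Appendix C. The model $(A,PC)$ is generic and has $M-1\ge M^*$ samples. A response $vu$ becomes zero after multiplication by $C$. Hence $\delta P\,C=-\Lambda PC$, which gives $\delta p_k\in\langle p_k,u\rangle$ for every $k$.

For the gene test, delete gene $i$. The remaining matrix $A_-$ has a compliant pattern; call its column space $W_-$. Let $\mathcal V_m$ be the space of matrices $\delta A_-$ on this pattern for which the first $m$ columns of $\delta A_-P$ lie in $W_-$. It contains the $L$-dimensional space $\mathcal V_\infty=\{A_-\Lambda\}$.

Restrict first to $M^*$ samples. Each $\delta A_-\in\mathcal V_{M^*}$ determines a unique $\delta P$ with $\delta A_-P+A_-\delta P=0$. Map $\delta A_-$ to row $i$ of $A\,\delta P$, taken modulo $\langle p_l:l\in S_i\rangle$. This linear map has rank at most $M^*-1$; if $S_i$ is empty, it is zero. An element of its kernel extends to a perturbation of the full network with zero response, and so belongs to $\mathcal V_\infty$. Therefore

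$$\dim\mathcal V_{M^*}\le L+M^*-1.$$

Next, suppose that $m<M$ and $\mathcal V_m\ne\mathcal V_\infty$. Choose $\delta A_-\in\mathcal V_m\setminus\mathcal V_\infty$ with entries in the field generated by $A$ and the first $m$ columns of $P$. The entries of column $m+1$ are algebraically independent over this field. If $\delta A_-$ belonged to $\mathcal V_{m+1}$, all its columns would lie in $W_-$, contradicting (14). Hence $\dim\mathcal V_{m+1}<\dim\mathcal V_m$.

It follows that $\mathcal V_M=\mathcal V_\infty$ for $M\ge2M^*-1$. A response supported on row $i$ thus has $\delta A_-=A_-\Lambda$, and hence $\delta P=-\Lambda P$.

*Proof of (iii).* Choose $k$ and $J$ with equality in (3), and put $Z=T(J)\setminus T_k$. By Hall's theorem, $A_{Z,J}$ is invertible. Fix $i\in Z$. Choose $y$ supported in $J$ such that $Ay$ equals one at $i$ and zero on the rest of $Z$.

Then $Ay$ is supported in $T_k\cup\{i\}$. By Lemma 3 it has at least two nonzero entries, so one of them lies in $T_k$. Choose $t\ne0$ so that adding $tAy$ to column $k$ of $A$ cancels that entry. Call the result $B$, and put $Q=P-t\,y\,p_k$.

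Since $y_k=0$, we have $BQ=E$. Also $\|B\|_0\le|\mathcal R|$. If $y_j\ne0$, then $ty_j$ is a nonzero element of $\mathbb Q(A)$. By genericity and $M\ge2$, the row $p_j-ty_jp_k$ is proportional to no true activity. ∎

### E. Proof of Theorem 4

We use the following consequence of effective quantifier elimination [21, Theorem 14.16]. Suppose a subset of $\mathbb R$ is defined by a formula with two quantifier blocks, $O(h)$ variables, and $O(h)$ real polynomials of degree at most four, where $h\ge2$. Then it is defined by sign conditions on at most $2^{h^{O(1)}}$ univariate polynomials of degree at most $2^{h^{O(1)}}$. In particular, it has at most $2^{h^{O(1)}}$ isolated points, whatever the coefficients.

**Lemma 4:** Let $f:\mathbb R^{h_1}\to\mathbb R^{h_2}$ be a polynomial map of degree at most two, and put $h=h_1+h_2$. Fix $E_0,H\in\mathbb R^{h_2}$ and $\tau,\eta>0$. Let $S$ be the set of real $t$ for which some $x$ satisfies

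$$\|f(x)-E_0-tH\|\le\tau,\qquad\operatorname{dist}(H,\operatorname{Im}f'(x))\ge\eta.$$

Then $S$ has Lebesgue measure at most $2^{h^{O(1)}}\tau/\eta$.

*Proof:* It suffices to prove the bound under the extra restriction $\|x\|\le R$, uniformly in $R$. For $t\in S$, consider the pairs $(x,\omega)$ with

$$\|x\|\le R,\quad\|f(x)-E_0-tH\|\le\tau,\quad\|\omega\|=1,\quad\omega^Tf'(x)=0,\quad\omega^TH\ge\eta.$$

They form a nonempty compact set. Let $(x(t),\omega(t))$ be its lexicographically least element. This function is semialgebraic, so it is continuously differentiable outside finitely many points of $S$.

Put $g(t)=f(x(t))-E_0-tH$. Wherever $x(t)$ is differentiable, $\omega(t)^Tg'(t)=-\omega(t)^TH$. Hence $\|g'(t)\|_1\ge\eta$.

For each coordinate $b$, every level set of $g_b$ is defined by a formula of the stated kind. One block chooses $(x,\omega)$, and the other expresses its minimality. Each level set therefore has at most $C=2^{h^{O(1)}}$ isolated points.

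A point where $g_b'\ne0$ is isolated in its level set, and $|g_b|\le\tau$. A change of variables gives $\int_S|g_b'|\le2\tau C$. Summing over $b$ yields $\eta|S|\le2h_2\tau C$. ∎

Fix $I$, $L'$, $\mathcal R'$ and a parameter $\theta_a$, and condition on all the other parameters. Then $E_I=E_0+\theta_aH_a$, where $E_0$ and $H_a$ do not depend on $\theta_a$. Apply Lemma 4 to $f(B,Q)=BQ$, with $\tau=2\sigma$. The probability that some $(B,Q)$ on this pattern satisfies

$$\|BQ-E_I\|\le2\sigma,\qquad\operatorname{dist}(H_a,\mathcal T(B,Q))\ge\eta$$

is at most $2^{(nM)^{O(1)}}\rho\sigma/\eta$.

There are at most $N^n$ choices of $I$, at most $n2^{n^2}$ choices of $(L',\mathcal R')$ for each, and at most $L(N+M)$ parameters. Set

$$\eta=\sigma\left(1+\frac\rho\beta\right)LN^{n+1}2^{(nM)^{c'}},$$

with $c'$ a sufficiently large absolute constant. Then $\eta\ge2\sigma$, and the union of these events has probability at most $\beta$.

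Outside this union, every candidate in the theorem satisfies the hypotheses of Lemma 2. The activities are nonzero almost surely. Lemma 2 gives (7), once the factor $20M$ is absorbed into the exponential. ∎

## REFERENCES

[1] R. Boscolo, C. Sabatti, J.C. Liao, and V.P. Roychowdhury. Reconstructing hidden regulatory layers by network component analysis: theory and application. Manuscript.

[2] J.C. Liao, R. Boscolo, Y.-L. Yang, L.M. Tran, C. Sabatti, and V.P. Roychowdhury. Network component analysis: reconstruction of regulatory signals in biological systems. *PNAS*, 100(26):15522–15527, 2003.

[3] E. Fritzilas, M. Milanič, S. Rahmann, and Y.A. Rios-Solis. Structural identifiability in low-rank matrix factorization. *Algorithmica*, 56, 2010.

[4] S.J. Galbraith, L.M. Tran, and J.C. Liao. Transcriptome network component analysis with limited microarray data. *Bioinformatics*, 22, 2006.

[5] M. Sitharam, M. Tarifi, and M. Wang. Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109.

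[6] L.M. Tran, D.R. Hyduke, and J.C. Liao. Trimming of mammalian transcriptional networks using network component analysis. *BMC Bioinformatics*, 11:511, 2010.

[7] G.M. James, C. Sabatti, N. Zhou, and J. Zhu. Sparse regulatory networks. arXiv:1011.1798.

[8] Y. Wang *et al.* NetREX: network rewiring using expression – towards context specific regulatory networks. arXiv:1704.05343.

[9] M. Aharon, M. Elad, and A.M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 416, 2006.

[10] C.J. Garfinkle and C.J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.

[11] J.E. Cohen and N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765.

[12] S.J. Gortler, L. Theran, and D.P. Thurston. Generic unlabeled global rigidity. arXiv:1806.08688.

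[13] D. Garamvölgyi, S.J. Gortler, and T. Jordán. Globally rigid graphs are fully reconstructible. arXiv:2105.04363.

[14] I. Gkioulekas, S.J. Gortler, L. Theran, and T. Zickler. Trilateration using unlabeled path or loop lengths. arXiv:2012.14527.

[15] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113, 2015.

[16] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33, 2005.

[17] A.B. Owen and P.O. Perry. Bi-cross-validation of the SVD and the nonnegative matrix factorization. *Annals of Applied Statistics*, 3, 2009.

[18] S. Lang. *Algebra*, revised third edition. Springer, 2002.

[19] J.A. Bondy and D.J.A. Welsh. Some results on transversal matroids and constructions for identically self-dual matroids. *Quarterly Journal of Mathematics*, 22, 1971.

[20] A.J. Hoffman and S.T. McCormick. A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*. Academic Press, 1984.

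[21] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.
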